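# Limits to inference about predictive ability when there are many predictors

Claude

*Autonomous unpublished manuscript*

### Abstract

A linear model with $m$ predictors is estimated on $R$ observations and evaluated on $P$ more, where $n=R+P$ and $\log n\le m=o(R)$. Let the predictors be i.i.d. normal, and let the errors be normal innovations that may feed back into later predictors and whose variance may shift. We show that the minimax rate for the mean squared prediction error over the prediction sample is $P^{-1/2}+\min\{1,m^2\sqrt\Lambda/(nP)\}$, where $\Lambda$ is $P/m$ truncated to $[1,\log(n/m)]$. When $P$ and $R$ are comparable, estimation noise can be removed if and only if $m^4\log n=o(n^3)$. When $Pm^2/R^2$ has a finite positive limit, Anatolyev's bias correction removes it for $m=o(R^{2/3})$, and no statistic goes further. These lower bounds use feedback outside his stationarity and mixing assumption. A separate example, inside that assumption, shows that his condition $m^3/R\to0$ for criteria with non-zero expected score is sharp.

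# 1 Introduction

Tests of predictive ability replace unobserved prediction errors by estimated ones. West (1996) described the effect of this replacement when the number of parameters is fixed. Anatolyev (2007) let the number of predictors $m$ grow with the sizes $R$ and $P$ of the regression and prediction samples. For criteria with zero expected score, such as the mean squared prediction error (MSPE), he found a bias when $Pm^2/R^2\to\mu_1>0$ and removed it under the condition $m^2/R\to0$. For criteria with non-zero expected score he justified West's variance adjustment under $m^3/R\to0$.

In this paper we ask how far such results can be taken. For the MSPE we keep the martingale difference property of the errors, on which that theory rests, and leave their effect on future predictors unrestricted. We then consider all statistics computed from the $n=R+P$ observations, whatever forecasting scheme or correction they use.

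To preview the answer, say that estimation noise is removed if a statistic equals the average of the true squared errors over the prediction sample up to $o_p(P^{-1/2})$. Suppose the predictors are i.i.d. normal, the errors are normal with possibly changing variance, and $\log n\le m=o(R)$. Then removal is possible exactly under the following conditions.

| Length of prediction sample | Necessary and sufficient condition |
|---|---|
| $P\le m$ | $m^4=o(n^2P)$ |
| $m\le P\le m\log(n/m)$ | $m^3=o(n^2)$ |
| $P\ge m\log(n/m)$ | $m^4\log(n/m)=o(n^2P)$ |

Necessity comes from two processes that no test can tell apart. One has i.i.d. errors. The other ends with a rise in the error variance, a forecast breakdown of the kind that Giacomini and Rossi (2009) seek to detect. Sufficiency comes from an explicit statistic, and needs only bounded conditional variances and a concentration condition on the predictors. In the first two rows this statistic is Anatolyev's, which is therefore rate optimal there.

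Later work on predictive ability with many parameters gives sufficient conditions. Escanciano and Parra (2024) require $\sqrt P\|\hat\beta-\beta\|^2\to_p0$, which for least squares means $Pm^2/R^2\to0$. Quaini (2026) uses locally robust corrections. Under strict exogeneity there is no barrier like ours, since Kline, Saggio and Sølvsten (2020) estimate individual error variances without bias when $m$ is proportional to $n$. The closest work on feedback is Mikusheva and Sølvsten (2024), who show that one-period linear feedback can make least squares and its variance estimator inconsistent. Khamaru et al. (2021) and Lin et al. (2023) study minimax limits for coefficients under adaptively chosen regressors. Our lower bound concerns out-of-sample loss, and holds although the predictors, taken by themselves, are exactly i.i.d. We know of no earlier minimax rate for this problem.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\iota_m$ is a vector of ones, and TV is total variation distance. The constants $c$ and $C$ do not depend on $m$, $R$ or $P$.

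Section 2 sets out the assumptions. Section 3 treats the MSPE. Section 4 shows that $m^3/R\to0$ cannot be relaxed in Anatolyev's theorem for non-zero expected score. Proofs are in the appendices.

# 2 Setup and asymptotic framework

The model is
$$y_t=x_t'\beta+u_t,\qquad t=1,\dots,n,\qquad \beta\in\mathbb R^m .$$
Except in section 4, $\hat\beta$ is the least squares estimate from the first $R$ observations and the criterion is $f_t=u_t^2$. Put $\hat u_t=y_t-x_t'\hat\beta$ and
$$\bar f=\frac1P\sum_{t>R}u_t^2,\qquad \bar{\hat f}=\frac1P\sum_{t>R}\hat u_t^2,\qquad Ef=E[\bar f].$$
For an interval of dates $B$ let $\hat Q_B=|B|^{-1}\sum_{t\in B}x_tx_t'$. We write $\hat Q_R$ and $\hat Q_P$ for the regression and prediction samples. Let $\mathcal F_t=\sigma(x_1,\dots,x_t,u_1,\dots,u_{t-1})$.

**Assumption 1** *$E[u_t|\mathcal F_t]=0$ and $E[u_t^2|\mathcal F_t]\le C$.*

**Assumption 2** *There are a non-random positive definite matrix $Q$ and a constant $C_0$ such that, with probability approaching one, every interval $B\subseteq\{1,\dots,n\}$ satisfies*
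$$\big\|Q^{-1/2}\hat Q_BQ^{-1/2}-I_m\big\|\le C_0\Big(\sqrt{m/|B|}+m/|B|\Big).\tag{1}$$

**Assumption 3** *$P\to\infty$, $m/R\to0$ and $m\ge\log n$.*

Assumption 2 concerns the predictors alone. Under Assumption 3 it holds for centered stationary normal predictors whose standardized spectral density is uniformly bounded (Lemma 1). Our assumptions and Anatolyev's are not nested. We do not require stationarity or mixing, but we bound the conditional variance and ask for tighter concentration of second moments.

For lower bounds we use a much smaller class. A *design* is a joint law of $(x_t,u_t)_{t\le n}$. The class $\mathcal G$ consists of the designs in which

(i) $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,I_m)$;

(ii) $u_t$ is $\mathcal N(0,\sigma_t^2)$ and independent of $\mathcal F_t$, with non-random $\sigma_t^2\in[1,2]$.

The subclass with $\sigma_t^2\equiv1$ is $\mathcal G_0$. This is the example in section 3 of Anatolyev (2007), with past errors allowed to influence future predictors.

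A statistic $T$ is *oracle equivalent* over a class of designs if $\sqrt P(T-\bar f)\to_p0$ uniformly over the class and over $\beta$. Such a statistic can replace $\bar f$ in a t test whenever the asymptotic variance $V_f$ is known or consistently estimated.

# 3 Problem with zero expected score

For the MSPE, Anatolyev's corrected criterion with sample analog estimates is
$$\check f=\bar{\hat f}-\frac1R\operatorname{tr}\big(\hat Q_P\hat Q_R^{-1}\hat V\hat Q_R^{-1}\big),\qquad \hat V=\frac1R\sum_{t\le R}x_tx_t'\hat u_t^2 .\tag{2}$$
We first record what it achieves under unrestricted feedback.

**Proposition 1** *Under Assumptions 1–3,*
$$\sqrt P(\check f-\bar f)=O_p\left(\frac{m^{3/2}}R\Big(1+\sqrt{\frac mP}\Big)+\frac{m\sqrt P}R\Big(\sqrt{\frac mR}+\frac1{\sqrt m}\Big)\right)+o_p(1).$$

The part of the noise that no statistic can remove is governed by
$$\mu_*=\frac{m^4\Lambda}{n^2P},\qquad \Lambda=\max\Big\{1,\ \min\Big\{\frac Pm,\ \log\frac nm\Big\}\Big\}.$$

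**Theorem 1** *There is an absolute constant $c>0$ with the following property. Let Assumption 3 hold and let $0\le\delta\le c\min\{1,\sqrt{\mu_*/P}\}$. For large $n$ there are two designs in $\mathcal G$ such that:*

*(a) the first belongs to $\mathcal G_0$, so that $Ef=1$;*

*(b) in the second the error variance changes at most once, and $Ef=1+\delta$;*

*(c) if $\beta\sim\mathcal N(0,I_m)$ is drawn independently of $(x_t,u_t)_{t\le n}$, the TV distance between the two laws of $(x_t,y_t)_{t\le n}$ tends to zero.*

Thus a test of asymptotic level $\alpha$ over $\mathcal G_0$ has power at most $\alpha+o(1)$ against the second design at some $\beta$. If the test is unchanged when a linear function of $x_t$ is added to $y_t$, as tests based on least squares forecast errors are, this holds at every $\beta$.

**Example.** The mechanism is easiest to see without the factor $\Lambda$. Put $w=1/(4n)$. Lemma 3 shows that an unobserved component $e\sim\mathcal N(0,wI_m)$ can be split off the estimation error. It adds $Xe$ to the last $N$ forecast errors, where $X$ is the $N\times m$ matrix of the last predictors. Take
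$$N=\min\{P,\lfloor m/4\rfloor\},\qquad 0\le\Delta\le\min\Big\{1,\frac{m^2}{80nN}\Big\}.$$
In the first design let $W\sim\mathcal N(0,\Delta I_N)$, and let the vector $u$ of the last errors be $\mathcal N(0,I_N)$. In the second let $W=0$ and $u\sim\mathcal N(0,(1+\Delta)I_N)$. In both, let $X$ be standard normal and $\varrho^2\sim w\chi^2_m$, with $W,u,X,\varrho$ independent. Define
$$e_\parallel=X'(XX')^{-1}W,\qquad e=e_\parallel+\big(\varrho^2-\|e_\parallel\|^2\big)^{1/2}\omega,$$
where $\omega$ is a uniform unit vector in the null space of $X$. If $\|e_\parallel\|>\varrho$, put $e=\varrho\omega$ instead.

The law of $e$ is rotation invariant and $\|e\|=\varrho$, so $e\sim\mathcal N(0,wI_m)$ exactly. With probability approaching one, $XX'\succeq(m/5)I_N$, $\|W\|^2\le2N\Delta$ and $\varrho^2\ge m/(8n)$. On this event $\|e_\parallel\|\le\varrho$ and $Xe+u=W+u$. In both designs $W+u$ is $\mathcal N(0,(1+\Delta)I_N)$ and independent of $X$. Estimation noise thus imitates a rise of $N\Delta/P$ in the MSPE.

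This construction cannot use more than $m$ dates. Informally, over $N>m$ dates the fluctuations of $X'X$ leave room to change the total noise by about $(m/n)\sqrt{mN}$, but later forecast errors would ordinarily expose the change. The proof of Theorem 1 hides it by making each new predictor orthogonal to the gap between the conditional means of $e$ under the two designs. This gap is of order $m/n$ after $m$ dates, grows by a constant factor every $m$ dates, and must stay below $\sqrt{m/n}$. The change can therefore be hidden for about $m\log(n/m)$ dates.

The same reasoning suggests how to attain the bound. We apply (2) to the last $m\log(n/m)$ or so forecasts, and assess earlier forecasts with the help of later data. Fix an integer $K\ge\max\{1,64C_0^2\}$ and put
$$q=\lceil\log(n/m)\rceil,\qquad H=Kmq,\qquad \ell=\Big\lceil\sqrt{m\min\{P,R\}}\Big\rceil .$$
If $P\le2H$, let $\tilde f=\check f$. Otherwise divide the dates $R+1,\dots,n-H$ into consecutive blocks $B_1,\dots,B_k$ with lengths in $[\ell,2\ell]$. Divide the last $H$ dates into blocks $B_{k+1},\dots,B_{k+q}$ of length $Km$. Starting from $\tilde\beta_{k+q}=\hat\beta$, compute backwards
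$$\tilde\beta_{j-1}=\tilde\beta_j+\hat Q_R^{-1}\frac1{|B_j|}\sum_{t\in B_j}x_t(y_t-x_t'\tilde\beta_j),$$
and set
$$\tilde f=\frac1P\sum_{j=1}^k\sum_{t\in B_j}\hat u_t\,(y_t-x_t'\tilde\beta_j)+\frac HP\check f_H .\tag{3}$$
Here $\check f_H$ is (2) computed with the first $n-H$ dates as the regression sample and the last $H$ as the prediction sample.

Running an update backwards in time to obtain martingale weights is an idea of Deshpande et al. (2018). Multiplying residuals from two different fits is familiar from Newey and Robins (2018).

**Theorem 2** *Under Assumptions 1–3, $\sqrt P(\tilde f-\bar f)=O_p(\sqrt{\mu_*})+o_p(1)$.*

The two bounds match, including the logarithm.

**Theorem 3** *Let Assumption 3 hold.*

*(a) The minimax rate for $Ef$ over $\mathcal G$ and $\beta\in\mathbb R^m$ is*
$$\tau_n=\frac1{\sqrt P}+\min\Big\{1,\frac{m^2\sqrt\Lambda}{nP}\Big\}.$$
*That is, $\tilde f$ truncated to $[1,2]$ has error $O_p(\tau_n)$ uniformly, while for some $c>0$ every estimator $T$ satisfies $\liminf\sup_{\mathcal G,\beta}\Pr\{|T-Ef|\ge c\tau_n\}\ge1/4$.*

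*(b) An oracle equivalent statistic over $\mathcal G$ exists if and only if $\mu_*\to0$. When $P\asymp R$, this means $m=o\big(n^{3/4}(\log n)^{-1/4}\big)$.*

*(c) Suppose $Pm^2/R^2\to\mu_1\in(0,\infty)$. If $m^3/R^2\to0$, then $\sqrt P(\check f-\bar f)\to_p0$ under Assumptions 1 and 2. Otherwise no statistic is oracle equivalent, even over $\mathcal G_0$.*

**Remark.** The lower bounds concern performance over the prediction sample. If the variance is known never to change, the regression sample also carries information about $Ef$, and part (a) does not apply. Part (c) says that even then the realized loss $\bar f$ cannot be recovered.

**Remark.** In the designs of Theorem 1 the last predictors depend on errors from the whole preceding sample. They do not satisfy Anatolyev's assumption of joint stationarity and uniform mixing, and we claim no minimax bound under that assumption.

# 4 Problem with non-zero expected score

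We now return to the assumptions of Anatolyev (2007), with instruments $z_t$ and $\hat\beta=(\sum_{t\le R}z_tx_t')^{-1}\sum_{t\le R}z_ty_t$. Suppose all $m$ elements of the expected score $Q_{\partial f}$ are non-zero, $Pm/R\to\mu_2>0$ and $m^3/R\to0$. His Theorem 3 states that
$$\sqrt P(\bar{\hat f}-Ef)\to_d\mathcal N(0,V_f+\mu_2\psi_2).$$
Here $\psi_2=\lim Q_{\partial f}'Q_{zx}^{-1}V_{zu}Q_{zx}'^{-1}Q_{\partial f}/m$, with $Q_{zx}=E[z_tx_t']$ and $V_{zu}=\operatorname{var}[z_tu_t]$. One might suspect that the cube is an artifact of the proof. The following example shows that it is needed.

**Example.** Let $\xi_t$ be i.i.d. uniform on $\{-1,1\}^m$. Independently, let $(u_t,\phi_t)$ be i.i.d. uniform on the four points $(\pm1,0)$ and $(0,\pm1)$. Put
$$z_t=\xi_t+\phi_t\iota_m,\qquad x_t=\iota_m+\xi_t+\phi_tu_{t-1}\xi_{t-1}.$$
Consider the test of forecast unbiasedness, so that $f_t=u_t$ and $\bar{\hat f}=P^{-1}\sum_{t>R}\hat u_t$.

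The data are stationary and 1-dependent, with bounded coordinates. The error has mean zero given $z_t$ and the past. Since $\phi_tu_t=0$, direct calculation gives $Q_{zx}=I_m$, $V_{zu}=I_m/2$, $Q_{\partial f}=-\iota_m$ and $V_f=\psi_2=1/2$. The score does not depend on $\beta$, and its sample mean has error $O_p(\sqrt{m/P})$. Hence Assumptions 1, 2, 3 and 6 of Anatolyev (2007) hold, with constants free of $m$.

**Theorem 4** *In this example, if $Pm/R\to\mu_2\in(0,\infty)$ and $m^3/R\to\mu_3\in(0,\infty)$, then*
$$\sqrt P(\bar{\hat f}-Ef)\to_d\mathcal N\Big(\frac{\sqrt{\mu_2\mu_3}}4,\ V_f+\mu_2\psi_2\Big).$$

So $m^3=o(R)$ cannot be replaced even by $m^3=O(R)$. The common factor in the instruments is active only when the error is zero, and therefore does not appear in $V_{zu}$. One-period feedback links it to the previous error, which produces the bias.

# Conclusion

With normal predictors and unrestricted feedback, the obstacle to evaluating a large model lies in the last $m\log(n/m)$ or so forecasts. Their estimation noise can be corrected to the order that Anatolyev's formula achieves, and no further. The noise in earlier forecasts can be removed using later data. For non-zero expected score, his cubic growth condition is already sharp under his own assumptions. We leave open the minimax rates under feedback for criteria other than the MSPE.

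# References

Anatolyev, S. (2007) Inference about predictive ability when there are many predictors. Manuscript, New Economic School.

Aumann, R.J. and M. Maschler (1995) *Repeated Games with Incomplete Information*. MIT Press.

Deshpande, Y., L. Mackey, V. Syrgkanis and M. Taddy (2018) Accurate inference for adaptive linear models. *ICML*; arXiv:1712.06695.

Escanciano, J.C. and R. Parra (2024) Extending the scope of inference about predictive ability to machine learning methods. arXiv:2402.12838.

Giacomini, R. and B. Rossi (2009) Detecting and predicting forecast breakdowns. *Review of Economic Studies* 76, 669–705.

Khamaru, K., Y. Deshpande, T. Lattimore, L. Mackey and M.J. Wainwright (2021) Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Kline, P., R. Saggio and M. Sølvsten (2020) Leave-out estimation of variance components. *Econometrica* 88, 1859–1898.

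Lin, L., M. Ying, S. Ghosh, K. Khamaru and C.-H. Zhang (2023) Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.

Mikusheva, A. and M. Sølvsten (2024) Linear regression with weak exogeneity. arXiv:2308.08958.

Newey, W.K. and J.M. Robins (2018) Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Quaini, A. (2026) Orthogonal inference for machine learning forecasts. arXiv:2611.33187.

Vershynin, R. (2012) Introduction to the non-asymptotic analysis of random matrices. In: Y. Eldar and G. Kutyniok, eds. *Compressed Sensing*. Cambridge University Press.

West, K.D. (1996) Asymptotic inference about predictive ability. *Econometrica* 64, 1067–1084.

# A Appendix: auxiliary results

We use two standard facts (Vershynin, 2012, Corollary 5.35 and Lemmas 5.2 and 5.4).

(F1) If $k\ge l$, the singular values of a $k\times l$ standard normal matrix lie within $\sqrt l+s$ of $\sqrt k$ with probability at least $1-2e^{-s^2/2}$.

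(F2) There is a set of at most $9^m$ unit vectors $a$ such that $\|A\|\le2\max_a|a'Aa|$ for every symmetric $m\times m$ matrix $A$.

**Lemma 1** *Let $m\ge\log n$ and let $(x_t)$ be jointly normal with mean zero and $E[x_tx_t']=Q$. Suppose that for every unit vector $a$ the covariance matrix of $(a'Q^{-1/2}x_t)_{t\le n}$ has norm at most $C$. Then Assumption 2 holds.*

**Proof.** For fixed $a$ and $B$, the sum $\sum_{t\in B}\{(a'Q^{-1/2}x_t)^2-1\}$ is a combination of $|B|$ independent centered $\chi_1^2$ variables with weights in $[0,C]$. By Bernstein's inequality, for a suitable $C'$ its absolute value exceeds $C'(\sqrt{m|B|}+m)$ with probability at most $2e^{-6m}$. Take a union bound over the vectors in (F2) and the at most $n^2\le e^{2m}$ intervals. ∎

**Lemma 2** *Let $e\sim\mathcal N(p,V)$ and let $\Gamma$ be a matrix with $V-\Gamma\Gamma'\succ0$. From $e$ and independent noise one can generate a standard normal vector $Z$ such that $e|Z\sim\mathcal N(p+\Gamma Z,V-\Gamma\Gamma')$.*

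We call $Z$ a *signal with loading* $\Gamma$.

**Proof.** With $\xi$ standard normal, take $Z=\Gamma'V^{-1}(e-p)+(I-\Gamma'V^{-1}\Gamma)^{1/2}\xi$. Then $(e,Z)$ is jointly normal, $\operatorname{var}[Z]=I$ and $\operatorname{cov}[e,Z]=\Gamma$. ∎

Recall that $w=1/(4n)$. A *terminal experiment* of length $N$ and variance $\sigma^2$ is a law of $(e,x_1,u_1,\dots,x_N,u_N)$ with three properties:

- the $x_t$ are i.i.d. $\mathcal N(0,I_m)$;
- each $u_t$ is $\mathcal N(0,\sigma^2)$ and independent of $(e,x_1,\dots,x_t,u_1,\dots,u_{t-1})$;
- the law of $e$ is within $o(1)$ of $\mathcal N(0,wI_m)$ in TV.

Its *record* is $(x_t,\ x_t'e+u_t)_{t\le N}$.

**Lemma 3** *Let Assumption 3 hold, $N\le P$, $N=o(n)$ and $0\le\Delta\le1$. Suppose two terminal experiments with variances $1$ and $1+\Delta$ have records at TV distance $o(1)$. Then (a)–(c) of Theorem 1 hold with $\delta=N\Delta/P$.*

**Proof.** Extend each experiment as follows. By maximal coupling, generate $e_1\sim\mathcal N(0,wI_m)$ from $e$ and independent noise so that $\Pr\{e_1\ne e\}\to0$. Independently draw a standard normal $(n-N)\times m$ matrix $X_0$ and a vector $\varepsilon\sim\mathcal N(0,I_{n-N})$. Let $\hat\varepsilon$ be the residual from projecting $\varepsilon$ on $X_0$.

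If $\|X_0\|^2\le4n$, draw $e_0\sim\mathcal N(0,(X_0'X_0)^{-1}-wI_m)$ and let the first $n-N$ errors be $\hat\varepsilon-X_0(e_0+e_1)$. Otherwise let them be $\varepsilon$, and put $e_0=0$. In either case these errors are $\mathcal N(0,I_{n-N})$ given $X_0$. Use $X_0$ for the first predictors, and the terminal experiment for the last $N$ dates. The resulting design is in $\mathcal G$ and has the required variances.

By (F1), with probability approaching one,
$$y_t=\begin{cases}x_t'(\beta-e_1)-x_t'e_0+\hat\varepsilon_t,&t\le n-N,\\ x_t'(\beta-e_1)+(x_t'e+u_t),&t>n-N.\end{cases}$$
The vector $\beta\sim\mathcal N(0,I_m)$ is independent of everything else. Hence replacing $\beta-e_1$ by $\beta$ changes the joint law by at most $E\|e_1\|\le\sqrt{wm}\to0$ in TV. After this replacement the data are a fixed function of the record and of $(\beta,X_0,\hat\varepsilon,e_0)$. The latter is independent of the record and has the same law in both designs. ∎

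# B Appendix: proofs for zero expected score

**Proof of Theorem 1.** The example in section 3 and Lemma 3 cover every $\delta\le\min\{N/P,\,m^2/(80nP)\}$, where $N=\min\{P,\lfloor m/4\rfloor\}$. Since $m/n\to0$, this proves the theorem when $\Lambda\le128$.

Let $\Lambda>128$. For $\kappa\in[0,1/40]$ put
$$N=\Big\lfloor\frac{m\Lambda}{128}\Big\rfloor,\qquad M=100N,\qquad v=\frac w{1+\kappa},\qquad \Delta=\frac{2v\kappa\,m(m+1)}{\sqrt{Mm}}.$$
Then $m\le N\le P$, $N=o(n)$ and $\Delta\to0$. As $\kappa$ varies, $N\Delta/P$ covers $[0,c\sqrt{\mu_*/P}]$. It suffices to construct experiments $i=0,1$, with variances $\sigma_0^2=1$ and $\sigma_1^2=1+\Delta$, that satisfy Lemma 3. We specify the feedback through the conditional laws it induces, as one does in games with incomplete information (Aumann and Maschler, 1995).

*Step 1: the initial law.* Let $G$ be Wishart with $M$ degrees of freedom and scale $I_m$. Put $J=(G-MI_m)/\sqrt{Mm}$ if this matrix has norm at most 5, and $J=0$ otherwise. By (F1) the second case has vanishing probability. Independently, let $p$ be uniform on the sphere of radius $\sqrt{v\kappa m}$. In experiment $i$ draw
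$$e\,|\,G,p\sim\mathcal N\big(p,\ v(I_m+(-1)^i\kappa J)\big).$$

We check that the law of $e$ is close to $\mathcal N(0,wI_m)$. Passing to a subsequence, assume that $\kappa$ converges. With $\xi,\xi_1$ independent standard normal vectors, write
$$e/\sqrt v=\eta+\xi_1/\sqrt2,\qquad \eta=p/\sqrt v+A^{1/2}\xi,\qquad A=I_m/2+(-1)^i\kappa J .$$
We have $\operatorname{tr}J=O_p(1)$, because $\operatorname{tr}G\sim\chi^2_{Mm}$. Also, $\operatorname{tr}(G-MI_m)^2$ has mean $Mm(m+1)$. By the Gaussian Poincaré inequality and (F1), its variance is at most $16mE[\|G\|\|G-MI_m\|^2]\le CM^2m^2$. Hence $\operatorname{tr}J^2/m\to_p1$.

The eigenvalues of $A$ lie in $[3/8,5/8]$. By Lyapunov's theorem given $J$, the variable $(\xi'A\xi-m/2)/\sqrt m$ is asymptotically $\mathcal N(0,1/2+2\kappa^2)$. The direction of $p$ is independent of $(J,\xi)$, so $2p'A^{1/2}\xi/\sqrt{vm}$ is asymptotically an independent $\mathcal N(0,2\kappa)$. Therefore
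$$\frac{\|\eta\|^2-(1/2+\kappa)m}{(1/2+\kappa)\sqrt{2m}}\to_d\mathcal N(0,1).$$
The same limit holds for $\eta_0\sim\mathcal N(0,(1/2+\kappa)I_m)$. Both vectors are rotation invariant. Giving them a common direction and coupling their lengths by quantiles yields $\|\eta-\eta_0\|\to_p0$. After the independent term $\xi_1/\sqrt2$ is added, their laws are at TV distance $o(1)$. Since $v(1+\kappa)=w$, the claim follows.

*Step 2: the recursion.* The *history* consists of $G$, $p$ and the variables $\rho,\zeta,Z,\omega,x_t,y_t,Z^*$ generated below. It excludes $e$, the errors and the noise used to generate signals. We maintain vectors $p_0,p_1$ and a matrix $U\succeq0$, which are the same functions of the history in both experiments. Initially $p_0=p_1=p$ and $U=0$. Write
$$d=p_0-p_1,\qquad V_i=v(I_m+(-1)^i\kappa J)-U,\qquad G_t=G-\sum_{s<t}x_sx_s' .$$
Until the recursion stops, in experiment $i$ the law of $e$ given the history will be $\mathcal N(p_i,V_i)$. Date $t\le N$ has four stages.

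(i) Stop unless $\|G-MI_m\|\le5\sqrt{Mm}$ and
$$(M/2)I_m\preceq G_t\preceq2MI_m,\qquad \|U\|\le v/4,\qquad \|d\|^2\le vm/4 .$$

(ii) Draw $\rho^2\sim\mathrm{Beta}(m/2,(M-t+1-m)/2)$, and draw $\zeta$ as the first coordinate of a uniform unit vector in $\mathbb R^m$. These are independent of each other and of everything earlier. Put
$$h=G_t^{1/2}d,\qquad \theta=h/\|h\|,\qquad \gamma=2\min\{|\zeta|,1/4\}\|h\|/\sqrt m,\qquad \Gamma=\gamma G_t^{-1/2},$$
where $\theta$ is a fixed unit vector if $h=0$. Then
$$\|\Gamma\|^2\le16\min\{\zeta^2,1/16\}\|d\|^2/m\le v/4.\tag{4}$$
In experiment $i$ generate a signal $Z$ with loading $(-1)^i\Gamma$. Add $\Gamma Z$ to $p_0$, subtract it from $p_1$, and add $\Gamma\Gamma'$ to $U$. The updated matrices satisfy $(3v/8)I_m\preceq V_i\preceq(9v/8)I_m$, so Lemma 2 applies.

(iii) Let $Z_\perp=Z-\theta\theta'Z$, and consider the conditions
$$|\zeta|\le1/4,\qquad \rho^2\le2m/M,\qquad |\theta'Z|\le\sqrt m,\qquad \|Z_\perp\|\ge3\sqrt m/4 .\tag{5}$$
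Put $\omega=\zeta\theta+\sqrt{1-\zeta^2}\,\omega_\perp$ and $x_t=\rho G_t^{1/2}\omega$, where $\omega_\perp$ is a unit vector orthogonal to $\theta$. If (5) fails, choose $\omega_\perp$ uniformly and stop. If (5) holds, choose it uniformly among the solutions of
$$\omega'Z=-\operatorname{sgn}(\zeta)\sqrt m/4 .$$
Solutions exist because $\sqrt m/4+|\zeta\theta'Z|\le\sqrt m/2<\sqrt{1-\zeta^2}\|Z_\perp\|$. Then $\|x_t\|^2\le4m$, and the updated $d$ satisfies
$$x_t'd=\rho\,\omega'(h+2\gamma Z)=0.\tag{6}$$

(iv) Draw $u_t\sim\mathcal N(0,\sigma_i^2)$ independently of everything earlier, and put $y_t=x_t'e+u_t$. For $j=0,1$ let
$$s_j^2=\sigma_j^2+x_t'V_jx_t,\qquad g_j=V_jx_t/s_j .$$
For large $n$ we have $s_j^2\in[1,2]$ and $\|g_j\|^2\le6v^2m=o(v)$. By (6), the innovation $\nu=y_t-x_t'p_0$ also equals $y_t-x_t'p_1$. In experiment $i$ it is conditionally $\mathcal N(0,s_i^2)$, and observing it changes the law of $e$ to $\mathcal N(p_i+g_i\nu/s_i,\,V_i-g_ig_i')$.

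Now generate a scalar signal $Z^*$ with loading $g_{1-i}$. Add $g_j\nu/s_j+g_{1-j}Z^*$ to $p_j$ for $j=0,1$, and add $\Omega_t=g_0g_0'+g_1g_1'$ to $U$. This last signal makes the variance reduction the same in both experiments. By Lemma 2, the stated conditional law of $e$ is preserved.

After a stop, freeze $p_0,p_1,U$, and set all remaining loadings and $\Omega_t$ to zero. Draw the remaining errors independently. Generate the remaining predictors as $\rho G_t^{1/2}\omega$, with $\rho$ as in (ii) and an independent uniform $\omega$.

*Step 3: the predictors are exactly i.i.d.* Given the history and $(\rho,\zeta)$, the signal $Z$ is standard normal. The rule in (iii) is equivariant under orthogonal maps fixing $\theta$. So, averaging over $Z$, the vector $\omega_\perp$ is uniform. Thus $\omega$ is uniform and independent of $\rho$ and of the history before date $t$.

Now take $M$ i.i.d. standard normal vectors whose outer products sum to $G$. Given $G$ and the first $t-1$ vectors, the next has precisely the law of $\rho G_t^{1/2}\omega$. Indeed, if $X$ stacks the remaining vectors, then $X(X'X)^{-1/2}$ is a uniform orthonormal frame, independent of $X'X=G_t$ and of the earlier vectors. Hence $(G,x_1,\dots,x_N)$ has the same law as in this i.i.d. sample. Both constructions are therefore terminal experiments.

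*Step 4: stopping is unlikely.* Work in experiment 0. We have $G_{N+1}\preceq G_t\preceq G$, and $G_{N+1}$ is Wishart with $99N$ degrees of freedom. By (F1), the conditions on $G$ and $G_t$ hold at all dates with probability approaching one. By normal and chi-square tail bounds, (5) fails at a given date with probability at most $Ce^{-cm}$. There are $N\le m^2$ dates, so these failures are negligible.

The process $d$ is a martingale with respect to the history. Its increments are $2\Gamma Z$ and $(g_0/s_0-g_1/s_1)\nu+(g_1-g_0)Z^*$. Let $d_t$ be its value at the start of date $t$. By (4) and $E\zeta^2=1/m$,
$$E\|d_{t+1}\|^2\le(1+64/m)E\|d_t\|^2+Cv^2m .$$
Since $d_1=0$ and $64N/m\le\frac12\log(n/m)$,
$$\max_{t\le N+1}E\|d_t\|^2\le Cv^2m^2\sqrt{n/m}\le Cvm\sqrt{m/n}.$$
By Doob's inequality, the condition on $d$ fails with vanishing probability. Using (4) again,
$$E\sum_t\|\Gamma\|^2\le Cv(N/m)\sqrt{m/n}=o(v).$$

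It remains to bound $\sum_t\Omega_t$. Fix a unit vector $a$, and let $V_j^-$ be the value of $V_j$ at the start of date $t$. If stage (iv) is reached, then $\gamma^2\le Mv$ by (4), and
$$|a'g_j|\le\sqrt{2m/M}\,\Big(|\omega'G_t^{1/2}V_j^-a|+Mv\,|\omega'G_t^{-1/2}a|\Big).$$
Thus $a'\Omega_ta\le Cv^2\sum_{l=1}^3m(\omega'\theta_l)^2$ for unit vectors $\theta_l$ known at the start of the date. The moments of $m(\omega'\theta_l)^2$ are at most those of $\chi^2_1$. By Hölder's inequality, for a small $c$ the conditional expectation of $\exp(c\,a'\Omega_ta/v^2)$ is at most 2.

Iterating and applying Markov's inequality gives $\Pr\{\sum_ta'\Omega_ta>Cv^2N\}\le e^{-3N}$ for a large $C$. By (F2) and $m\le N$, we obtain $\|\sum_t\Omega_t\|=O_p(v^2N)=o_p(v)$. Hence $\|U\|=o_p(v)$ throughout, and the probability of stopping tends to zero.

*Step 5: comparison of the records.* Up to a stop, every variable in the history has the same conditional law in the two experiments, except $y_t$. By (6), the conditional means of $y_t$ agree. Its conditional variances differ by
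$$s_0^2-s_1^2=\frac{2v\kappa}{\sqrt{Mm}}\Big\{x_t'(G-MI_m)x_t-m(m+1)\Big\}.$$
By Step 3, $x_t'(G-MI_m)x_t$ is distributed as $Y^2-Y+Y(Y'-M+1)$, where $Y\sim\chi^2_m$ and $Y'\sim\chi^2_{M-1}$ are independent. This has mean $m(m+1)$ and variance at most $CMm^2$.

Two normal laws with a common mean and variances $s_0^2,s_1^2\in[1,2]$ have Kullback–Leibler divergence at most $C(s_0^2-s_1^2)^2$. By the chain rule, the divergence between the stopped histories is at most
$$CNv^2m\le C(m/n)^2\log(n/m)\to0 .$$
By Pinsker's inequality, they can be coupled to agree with probability approaching one. If they agree and there is no stop, the records agree. Step 4 and Lemma 3 complete the proof. ∎

For the upper bounds we may take $Q=I_m$, since the statistics are invariant to non-singular linear transformations of $x_t$. Let $\mathcal E_t\in\mathcal F_t$ be the event that (1) holds for all intervals within $\{1,\dots,t\}$. In moment calculations, replace $x_t$ by $x_t1_{\mathcal E_t}$, and set $\hat Q_R^{-1}$ to zero outside $\mathcal E_R$. This changes nothing on $\mathcal E_n$ and preserves Assumption 1.

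For large $n$ we then have $\|\sum_{t\in B}x_tx_t'\|\le C(|B|+m)$, $\|x_t\|^2\le Cm$ and $\|\hat Q_R^{-1}\|\le2$ surely. With $S_B=\sum_{t\in B}x_tu_t$, orthogonality of martingale differences gives
$$E\|S_B\|^2\le Cm|B|,\qquad E\|\hat\beta-\beta\|^2\le\frac{Cm}R,\qquad E(a'S_B)^2\le C(|B|+m)E\|a\|^2\tag{7}$$
for any random vector $a$ determined before $B$ begins.

**Proof of Proposition 1.** Let $S_t=\sum_{s\le t}x_su_s$ and $D=\hat Q_R^{-1}\hat Q_P\hat Q_R^{-1}$. Then
$$\check f-\bar f=-\frac2P\sum_{t>R}u_tx_t'(\hat\beta-\beta)+\frac{S_R'DS_R-R\operatorname{tr}(D\hat V)}{R^2}.\tag{8}$$
By (7), $\sqrt P$ times the first term is $O_p(\sqrt{m/R}+m/\sqrt{PR})$. This is within the stated bound, because $m/\sqrt{PR}\le m^2/(R\sqrt P)+1/\sqrt P$.

Next,
$$\|S_R\|^2-\sum_{t\le R}\|x_t\|^2u_t^2=2\sum_{t\le R}u_tx_t'S_{t-1}.$$
Divide the regression sample into blocks of length $m$, the last possibly shorter. Split $S_{t-1}$ into its value at the start of the current block and the remainder. Apply the bound on $\sum_{t\in B}x_tx_t'$ to the first part and the bound on $\|x_t\|^2$ to the second. This gives
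$$E\sum_{t\le R}(x_t'S_{t-1})^2\le C\Big(\frac Rm\cdot m\cdot mR+R\cdot m\cdot m^2\Big).$$
Also, $\sum_{t\le R}(\hat u_t-u_t)^2=O_p(m)$ and $\sum_{t\le R}(\hat u_t+u_t)^2=O_p(R)$. By the Cauchy–Schwarz inequality, $\sum_{t\le R}\|x_t\|^2(\hat u_t^2-u_t^2)=O_p(m^{3/2}\sqrt R)$. Together,
$$\|S_R\|^2-R\operatorname{tr}\hat V=O_p\big(R\sqrt m+m^{3/2}\sqrt R\big).$$
Both terms on the left are $O_p(mR)$, and $\hat V\succeq0$. On $\mathcal E_n$ we have $\|D-I_m\|\le C(\sqrt{m/P}+m/P+\sqrt{m/R})$. So the second term of (8) is
$$O_p\Big(\frac mR\Big[\sqrt{\frac mP}+\frac mP+\sqrt{\frac mR}+\frac1{\sqrt m}\Big]\Big),$$
as required. ∎

**Proof of Theorem 2.** Note that $H=o(n)$. Since $m\ge\log n$,
$$\sqrt{H/m}\,\big(\sqrt{m/n}+m^{-1/2}\big)=O(1).\tag{9}$$
If $P\le2H$, then $R\sim n$ and $\Lambda\asymp\max\{1,P/m\}$. The result follows from Proposition 1 and (9).

Let $P>2H$. Then $\min\{P,R\}/m\to\infty$, and eventually $\Lambda=\log(n/m)$ and $Km\le\ell\le\min\{R,P/2\}$. Apply Proposition 1 with sample sizes $(n-H,H)$ and use (9). The last $H$ dates contribute to $\sqrt P(\tilde f-\bar f)$ the amount
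$$\sqrt{H/P}\,\big\{O_p(m^{3/2}/n)+o_p(1)\big\}=O_p(\sqrt{\mu_*})+o_p(1).$$

Let $\epsilon_j=\tilde\beta_j-\beta$. Put $a_j=\sum_{t\in B_j}x_t\hat u_t$ for $j\le k$, and $a_j=0$ for $j>k$. The double sum in (3) equals
$$\sum_{t=R+1}^{n-H}u_t^2-\sum_{t=R+1}^{n-H}u_tx_t'(\hat\beta-\beta)-\sum_ja_j'\epsilon_j .$$
By (7), the middle term is $O_p(\sqrt{Pm/R})=o_p(\sqrt P)$.

With $F_j=I_m-\hat Q_R^{-1}\hat Q_{B_j}$, the backward recursion reads
$$\epsilon_{j-1}=F_j\epsilon_j+\hat Q_R^{-1}S_{B_j}/|B_j|.$$
By (1) and the choice of $K$, for large $n$ we have $\|F_j\|\le1/3$ on $\mathcal E_t$, where $t$ is the last date of $B_j$. In moment calculations set $F_j=0$ outside this event.

Define a forward recursion by $r_0=0$ and $r_j=F_j'r_{j-1}+a_j$. Summing the differences $r_j'\epsilon_j-r_{j-1}'\epsilon_{j-1}$ gives
$$\sum_ja_j'\epsilon_j=r_{k+q}'(\hat\beta-\beta)+\sum_{j=1}^{k+q}\frac{r_{j-1}'\hat Q_R^{-1}S_{B_j}}{|B_j|}.\tag{10}$$
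By (7), $E\|a_j\|^2\le C(m\ell+\ell^2m/R)\le Cm\ell$. Minkowski's inequality then yields
$$E\|r_j\|^2\le Cm\ell\cdot9^{-\max\{j-k,0\}}.$$
Since $3^{-q}\le m/n$, the first term of (10) is $O_p\big((m^2/n)\sqrt{\ell/R}\big)$, which is $O_p(\sqrt{P\mu_*})$.

The vector $\hat Q_R^{-1}r_{j-1}$ is determined before $B_j$ begins. The second term of (10) is therefore a martingale sum, with variance at most
$$C\sum_j\frac{E\|r_{j-1}\|^2}{|B_j|}\le C(km+\ell)\le CP\Big(\frac m\ell+\frac\ell P\Big)=o(P).$$
This completes the proof. ∎

**Proof of Theorem 3.** By Lemma 1, Theorem 2 holds along every sequence of designs in $\mathcal G$ and of coefficients, and hence uniformly.

(a) The upper bound follows because $\bar f-Ef=O_p(P^{-1/2})$ over $\mathcal G$. For the lower bound, note that an estimator with error below $\delta/2$ would distinguish the two laws in Theorem 1. This gives the second term of $\tau_n$. For the first term, take errors independent of all predictors, with variance either $1$ or $1+P^{-1/2}$ in the prediction sample. The Kullback–Leibler divergence is at most $1/4$, so the TV distance is below $1/2$, and the same argument applies.

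(b) Sufficiency is Theorem 2. Suppose that $\mu_*$ is bounded away from zero along a subsequence. Apply Theorem 1 with $\delta=h/\sqrt P$ for a small fixed $h>0$. By Lyapunov's theorem, $\sqrt P(\bar f-1)$ tends to $\mathcal N(0,2)$ in the first design and to $\mathcal N(h,2)$ in the second. For an oracle equivalent $T$, the statistic $\sqrt P(T-1)$ would have these same two limits. This contradicts Theorem 1(c).

(c) If $m^3/R^2\to0$, then $m/P\to0$, and Proposition 1 gives the claim. Otherwise, along a subsequence, $P=O(m)$, $n\sim R$ and $m^2/n\ge c\sqrt P$. Use the example of section 3, in which now $N\asymp P$, with $\Delta=h\sqrt P/N$ and $h>0$ small.

In that example the last $N$ errors are independent of all predictors and earlier errors. Resetting their variance to one in the second design therefore gives a third design, which lies in $\mathcal G_0$. The likelihood ratio of the second design to the third has second moment $(1-\Delta^2)^{-N/2}=O(1)$. By contiguity, a statistic that is oracle equivalent over $\mathcal G_0$ is also oracle equivalent under the second design. The contradiction in (b) follows. ∎

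# C Appendix: proof for non-zero expected score

**Proof of Theorem 4.** All sums below run over $t\le R$. Put
$$A=\frac1R\sum z_tx_t'-I_m,\qquad h=\frac1R\sum z_tu_t=\frac1R\sum\xi_tu_t .$$
Each entry of $A$ is an average of bounded, centered, 1-dependent variables. Hence $\|A\|=O_p(m/\sqrt R)=o_p(1)$. Also $\|h\|=O_p(\sqrt{m/R})$, and
$$\hat\beta-\beta=h-Ah+A^2(I_m+A)^{-1}h .$$
Let $\bar u$ and $\bar x$ be averages over the prediction sample. Then $\bar{\hat f}=\bar u-\bar x'(\hat\beta-\beta)$ and $\|\bar x-\iota_m\|=O_p(\sqrt{m/P})$. Since $P\asymp R/m$,
$$\sqrt P\,\bar{\hat f}=\sqrt P\,\bar u-\sqrt P\,\iota_m'h+\sqrt P\,\iota_m'Ah+O_p\Big(\frac m{\sqrt R}+\frac{m^{5/2}}R\Big).$$
The remainder vanishes. The first two terms are independent, and by Lyapunov's theorem they tend to $\mathcal N(0,1/2)$ and $\mathcal N(0,\mu_2/2)$.

For the third term, write
$$A'\iota_m=\frac1R\sum\{(\iota_m'\xi_t)x_t-\iota_m\}+\Big(\frac mR\sum\phi_t\Big)\iota_m+mg,\qquad g=\frac1R\sum(\phi_t\xi_t+\phi_t^2u_{t-1}\xi_{t-1}).$$
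The first vector has centered entries with variance $O(m/R)$, so its inner product with $h$ is $O_p(m^{3/2}/R)$. The same bound holds for the second vector, because $\iota_m'h=O_p(\sqrt{m/R})$.

Given all $(u_t,\phi_t)$, the product $g'h$ is a sum of $m$ i.i.d. terms, one for each coordinate. Since $\phi_tu_t=0$, each term has mean $R^{-2}\sum_{t<R}\phi_{t+1}^2u_t^2$. By the Cauchy–Schwarz and Khintchine inequalities, each has second moment $O(R^{-2})$. As $\sum_{t<R}\phi_{t+1}^2u_t^2=R/4+O_p(\sqrt R)$, we obtain
$$\iota_m'Ah=\frac{m^2}{4R}+O_p\Big(\frac{m^{3/2}}R\Big).$$
Hence $\sqrt P\,\iota_m'Ah\to_p\sqrt{\mu_2\mu_3}/4$. Since $Ef=0$, the theorem follows. ∎
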